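\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\K}{\mathcal K}

\title{GLIDE: Optimal Worst-Case Convergence Rates for\\ QoE-driven Video Delivery in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study joint resource allocation and quality adaptation for video clients whose Quality of Experience (QoE) rewards mean quality and penalizes its temporal variance. The model is the one in which Joseph and de Veciana proved NOVA asymptotically optimal: finite-valued stationary ergodic inputs, convex quality-rate tradeoffs, and a guaranteed rate that supports the lowest quality. Their guarantee is an iterated limit in probability and has no rate. We give a distributed online algorithm, GLIDE, that meets the rebuffering and cost constraints \emph{at every segment} after a constant startup delay, and converges to the offline optimum \emph{almost surely} without knowing the session length.

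We then determine how fast convergence can be. Take any regular bound $\delta(t)\ge t^{-1/2}$ on the error of the ergodic averages, and any prescription of the loss tolerated at each session length. An explicit formula gives the best worst-case performance up to a constant factor: GLIDE attains it in every model, and no online algorithm beats it in a fixed two-client model. For $\delta(t)\asymp t^{-a}$, the optimal worst-case loss has order $T^{-a/(1+a)}$ if the session length $T$ is known, and $(\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots)^{-2}$ if it is not.
\end{abstract}

\section{Introduction}

A network carrying adaptive video makes two kinds of decisions. A controller divides a fluctuating capacity among the clients, and each client picks a quality for every segment it downloads. Viewers want quality that is high and steady, without stalls and within a budget.

Joseph and de Veciana \cite{nova} formulated this as the maximization of a fair function of mean quality minus a variance penalty, subject to rebuffering, cost and network constraints. Their main theorem \cite[Theorem 1]{nova} concerns the algorithm NOVA with step size $\epsilon$. It says that the rebuffering and cost constraints hold asymptotically. It also says that the gap to the offline optimum over $S/\epsilon$ segments tends to zero in probability, when first $\epsilon\to0$ and then $S\to\infty$.

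Three questions remain. Can the constraints hold throughout the session? Can one algorithm converge without being tuned to the session length? How fast can the gap close?

The variance makes the last two questions delicate. An algorithm that discovers a better operating point pays for moving there, because the move adds to the variance of everything already played. It has to balance the speed at which data become reliable against the speed at which it can afford to move. We determine this balance up to constant factors.

\subsection{Main contributions}

Theorem \ref{main} gives the following in the model of \cite{nova}, which is recalled in Section \ref{model}.
\begin{enumerate}
\item \emph{Feasibility at every segment.} On every input sequence, GLIDE meets all playback deadlines after a constant startup delay, and never exceeds the cost bound.
\item \emph{Almost sure optimality.} With one fixed choice of parameters, its gap to the offline optimum tends to zero almost surely for all stationary ergodic inputs. No mixing or independence is needed.
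\item \emph{The attainable rates.} Let $\delta(t)\ge t^{-1/2}$ be a regular bound on the error of the ergodic averages, and let $\gamma(T)$ be an arbitrary tolerated loss at horizon $T$. GLIDE has expected loss $O(\K\gamma(T))$ at all horizons simultaneously, where $\K=\K(\gamma,\delta)$ is given by \eqref{K}.
\item \emph{A matching converse.} In one two-client model, no online algorithm improves on $\K$ by more than an absolute factor, for any $\gamma$ and $\delta$. This covers centralized algorithms and every tuning of NOVA.
\end{enumerate}

The upper bounds are for a new algorithm, not for NOVA's own recursion. Like NOVA, GLIDE does not know the input distributions, lets clients adapt asynchronously, and exchanges only scalars. Unlike NOVA, it keeps a table entry for each channel and content state. Its memory, computation and constants therefore depend on the number of states.

\subsection{Related work}

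The closest work is \cite{nova}, from which we take the model, the offline benchmark and its stationary version. Its predecessor \cite{avr} proves asymptotic optimality with decreasing step sizes in a synchronous model without rebuffering constraints. Later guarantees for streaming include BOLA \cite{bola} and multi-user drift-plus-penalty schemes \cite{bcn}, whose objectives have no variance term. SODA \cite{soda} penalizes changes between consecutive segments, which does not charge for slow drift as the variance does. We know of no earlier convergence rate for the model of \cite{nova}.

For concave functions of time averages and i.i.d.\ inputs, online allocation has loss $O(T^{-1/2})$ \cite{ad,blm}, and $O(\log T/T)$ under further regularity \cite{neely,ma}. These results do not apply here. The negative variance equals the squared mean minus the second moment, so it is not concave in those averages. Our converse shows that the rate $T^{-1/2}$ can fail even when the ergodic averages converge at the i.i.d.\ speed.

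In mean-variance bandits, cumulative regret of order $T^{2/3}$ appears in \cite{sani,vz}. Our known-horizon exponent at $a=1/2$ is the same, and arises from a similar tradeoff between learning and committing. Unknown horizons are studied in \cite{luo,bk} for additive losses, where doubling preserves polynomial rates. It cannot do so here. Sums of all iterated logarithms are familiar from unbounded search \cite{by}.

Three ingredients of GLIDE are standard: re-solving an empirical problem at doubling times \cite{awy}, dual subgradient steps with primal averaging \cite{no}, and choosing the lowest quality when the buffer is low \cite{bba}. What is new is the rule for moving between plans, its analysis, and the converse.

\subsection{Notation}

We write $x^+=\max(x,0)$. The \emph{model} comprises all the data of Section \ref{model} except the law of the inputs. The letter $C$ denotes a constant that depends only on the model and may change from line to line. The relation $\asymp$ means equality up to constant factors.

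\subsection{Organization of the paper}

Sections \ref{model} and \ref{offline} set up the model and the benchmark. Section \ref{alg} describes GLIDE and states the main theorem. Section \ref{rates} evaluates the rate formula, and Section \ref{ext} treats strongly concave fairness functions. The main theorem is proved in Section \ref{proof}, and Section \ref{concl} concludes.

\section{System model}\label{model}

There are $N$ clients. Time is measured in slots, and slot $k\ge0$ is the interval $[k,k+1)$. At its start the controller sees a channel state $c_k$ and chooses $\mathbf r_k\in\mathcal R(c_k)$. Client $i$ then receives bits at rate $r_{i,k}$ during the slot.

Client $i$ downloads segments $s=1,2,\dots$ back to back from time $0$. Segment $s$ has duration $l_{i,s}$ and quality-rate tradeoff $f_{i,s}$. Both are revealed at the time $\tau_{i,s}$ when its download starts. The client then picks $q_{i,s}\in[0,q_{\max}]$ and downloads $l_{i,s}f_{i,s}(q_{i,s})$ bits. An algorithm is \emph{online} if each decision uses only what has been revealed so far and independent randomness.

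A client with mean quality $m$ and variance $v$ contributes
\[
\Phi_i(m,v)=U^E_i\big(m-U^V_i(v)\big)
\]
to the objective. It tolerates a rebuffering fraction $\bar\beta_i>-1$, and we put $h_i=1+\bar\beta_i$. Its cost constraint limits its mean bitrate to $P_i$, which is $\bar p_i/p_i^d$ in the notation of \cite{nova}.

\medskip\hrule\smallskip
\noindent\textbf{Assumptions}

\noindent\textbf{C.} The process $(c_k)$ is stationary ergodic on a finite set. Each $\mathcal R(c)$ is a compact convex subset of $\prod_i[r_{i,\min},r_{\max}]$ containing $(r_{i,\min})_i$.

\noindent\textbf{QRL.} Each process $(f_{i,s},l_{i,s})_s$ is stationary ergodic on a finite set, and durations are positive. Every tradeoff $f$ is convex and strictly increasing on a neighborhood of $[0,q_{\max}]$, with $f(0)>0$.

\noindent\textbf{U.} Each $U_i^E$ is concave and each $U_i^V$ is convex. They have continuous positive derivatives on the ranges arising from $(m,v)\in[0,q_{\max}]\times[0,q_{\max}^2]$.

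\noindent\textbf{SF.} There is $\zeta>0$ such that $f(0)\le\min(P_i,h_ir_{i,\min})-\zeta$ for every tradeoff $f$ of client $i$.
\smallskip\hrule\medskip

These are the assumptions of \cite{nova}, with some smoothness removed and ``increasing'' read strictly. We state SF in the form used in the proof of \cite[Lemma 1]{nova}. It follows from the form displayed there when $\bar\beta_i\ge0$.

By QRL, the tradeoffs are Lipschitz on $[0,q_{\max}]$ and take values in an interval $[f_{\min},f_{\max}]\subset(0,\infty)$. Their right derivatives at $0$ are positive, so for some $\varsigma>0$,
\begin{equation}\label{slope}
f(q)-f(0)\ge\varsigma q .
\end{equation}
Each $\Phi_i$ is concave, Lipschitz, increasing in $m$ and decreasing in $v$.

To put the clients on a common clock, define the \emph{nominal time} of a segment by
\[
t_{i,s}=h_i\sum_{s'<s}l_{i,s'} .
\]
It does not depend on the algorithm. For $t\in[t_{i,s},t_{i,s+1})$ let $f_{i,t}=f_{i,s}$, $q_i(t)=q_{i,s}$ and $b_i(t)=f_{i,s}(q_{i,s})$. The subscript $t$ will always refer to this clock. For $t\in[k,k+1)$ let $c(t)=c_k$ and $r_i(t)=r_{i,k}$.

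Write $X_0(t)=c(t)$ and $X_i(t)=f_{i,t}$ for the $N+1$ inputs. Let $\pi_0$ be the law of $c_0$, and let $\pi_i(f)=\E[l_{i,1}\mathbf 1\{X_i(0)=f\}]/\E[l_{i,1}]$. The \emph{discrepancy} of the inputs is
\[
D(t)=\max_{0\le i\le N}\ \max_x\ \max_{t'\le t}\Big|\int_0^{t'}\big(\mathbf 1\{X_i(u)=x\}-\pi_i(x)\big)\,du\Big| .
\]
We always have $D(t)\le t$, and the ergodic theorem gives $D(t)=o(t)$ almost surely.

An \emph{ergodic rate} is a nonincreasing function $\delta$ on $[1,\infty)$ such that $t\delta(t)$ is nondecreasing and $t^{-1/2}\le\delta(t)\le1$. Let $\mathcal P(\delta)$ be the class of input laws that satisfy C and QRL and have
\[
\E D(t)\le t\,\delta(t)\qquad(t\ge1).
\]
For example, i.i.d.\ inputs admit $\delta(t)\asymp t^{-1/2}$. Video traffic is often long-range dependent \cite{beran}. If the sums of $n$ terms underlying $D$ have variance $O(n^{2H})$ with $1/2<H<1$, the maximal inequality of \cite{moricz} allows $\delta(t)\asymp t^{H-1}$.

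\section{Offline optimization formulation}\label{offline}

For $T>0$, let $m_i^T$, $\Var_i^T$, $\sigma_i^T$ and $\rho_i^T$ be the averages over $[0,T]$ of $q_i$, $(q_i-m_i^T)^2$, $b_i$ and $r_i$. For an integer horizon $T$, the offline problem knows all inputs and solves
\[
\max\ \phi_T=\sum_i\Phi_i(m_i^T,\Var_i^T)\quad\text{subject to}\quad\sigma_i^T\le\min(P_i,h_i\rho_i^T)\ \text{ for all }i .
\]
Call its value $\phi_T^{opt}$. The \emph{loss} of an algorithm is
\[
\Delta(T)=(\phi_T^{opt}-\phi_T)^++\sum_i\big(\sigma_i^T-\min(P_i,h_i\rho_i^T)\big)^+ .
\]

The problem OPT$(S)$ of \cite{nova} differs only in its windows. It averages the quantities of client $i$ over $S$ segments, that is, over $[0,t_{i,S+1}]$. It averages $r_i$ over $\lceil\kappa S\rceil$ slots, for a fixed $\kappa>0$. We write $\Delta^{seg}(S)$ for the loss with these windows. The rebuffering estimate of \cite{nova} is $\sigma_i/\rho_i-1$, so its rebuffering constraint is exactly $\sigma_i\le h_i\rho_i$. We prove convergence for both kinds of window, and state rates for the common horizon $T$.

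A \emph{table} $z$ assigns a quality $q_i(f)\in[0,q_{\max}]$ to each tradeoff of each client, and an allocation $\mathbf r(c)\in\mathcal R(c)$ to each channel state. Tables form a compact convex set. Given distributions $p=(p_0,\dots,p_N)$ of the inputs, let $m_i(z,p)$, $\Var_i(z,p)$, $\sigma_i(z,p)$, $\rho_i(z,p)$ and $\phi(z,p)$ be the quantities above with expectations in place of time averages. Put
\[
\viol(z,p)=\sum_i\big(\sigma_i-\min(P_i,h_i\rho_i)\big)^+,\qquad V(p)=\max\{\phi(z,p):\viol(z,p)=0\}.
\]
This is the problem OPTSTAT of \cite{nova}. The function $\phi$ is concave in $z$, $\viol$ is convex in $z$, and both are Lipschitz in $(z,p)$.

\begin{lemma}\label{penalty}
There is a constant $Y$, depending only on the model, such that:

\noindent(a) $V(p)=\max_z[\phi(z,p)-Y\viol(z,p)]$. In particular, $V$ is Lipschitz.

\noindent(b) For either kind of window, $\phi^{opt}=V(\hat p)$, where $\hat p$ lists the empirical distributions of the inputs on their windows. Moreover, $|\phi-\phi^{opt}|$ is at most $1+Y$ times the loss.
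\end{lemma}

\begin{IEEEproof}
(a) Let $x=\viol(z,p)$, $B_i=\min(P_i,h_i\rho_i)$ and $\alpha=x/(x+\zeta)$. Multiply every quality by $1-\alpha$. By convexity and SF, the new bitrate of client $i$ is at most
\[
(1-\alpha)(B_i+x)+\alpha(B_i-\zeta)=B_i .
\]
The new table is thus feasible, and $\phi$ has changed by at most $C\alpha\le Cx/\zeta$. Take $Y=C/\zeta$.

(b) Given any decisions, form a table by averaging them over the times at which each state occurs. This preserves $m_i$ and $\rho_i$. By Jensen's inequality it does not increase $\Var_i$ or $\sigma_i$. Conversely, every table is an offline decision rule. Hence $\phi^{opt}=V(\hat p)$. Applying (a) to the averaged table bounds $\phi-\phi^{opt}$ by $Y$ times the constraint violation.
\end{IEEEproof}

We measure a table by
\[
\err(z,p)=V(p)-\phi(z,p)+(Y+1)\viol(z,p).
\]
This function is convex in $z$ and Lipschitz in $p$. It is at least $V(p)-\phi(z,p)$, and by Lemma \ref{penalty} it is at least $\viol(z,p)$. When $p$ is omitted, it is the true distribution $\pi$.

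\section{An online algorithm that glides between plans}\label{alg}

GLIDE computes a new table at each doubling of time, and moves toward these tables at a prescribed speed. Its parameter is a deterministic sequence of \emph{speeds} $v_j\in[0,1]$, $j\ge0$.

Epoch $0$ is $[0,2)$, and epoch $j\ge1$ is $[2^j,2^{j+1})$. With $l_{\max}$ the largest segment duration, let
\[
d=\Big\lceil\frac{l_{\max}f_{\max}}{\min_ir_{i,\min}}\Big\rceil,\qquad
\chi=\min\Big(1,\frac{f_{\min}}{r_{\max}\max_ih_i}\Big),\qquad
n_j=\Big\lfloor\frac{\chi2^j-d}{2}\Big\rfloor .
\]
Let $z_{-1}$ be the table with zero qualities and minimum rates.

\medskip\hrule\smallskip
\begin{center}GLIDE\end{center}
\hrule\smallskip

\noindent\textbf{PLAN.} If $n_j<1$, set $w_j=z_{-1}$. Otherwise let $n=n_j$, and let $p$ be the empirical distributions of the inputs on $[0,n]$. Starting at time $n+d$ with prices $\mathbf y=\mathbf 0$, run $n$ rounds, one per slot:
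\begin{itemize}
\item Client $i$ receives $y_i$. It finds qualities $q_i(\cdot)$ that maximize $\Phi_i(m_i,\Var_i)-y_i\sigma_i$ under $p_i$, subject to $\sigma_i\le P_i$. It reports $\sigma_i$.
\item For each $c$, the controller finds $\mathbf r(c)\in\mathcal R(c)$ maximizing $\sum_ih_iy_ir_i$. It replaces $y_i$ by the projection of $y_i+n^{-1/2}(\sigma_i-h_i\rho_i)$ onto $[0,Y+1]$.
\end{itemize}
The \emph{plan} $w_j$ is the average of the $n$ tables so obtained.

\noindent\textbf{MOVE.} Divide the epochs into consecutive \emph{legs}. A leg starting at epoch $j_0$ ends at the first $j$ with $v_{j_0}+\dots+v_j\ge1$, if there is one. Within the leg, set
\[
z_j=(1-\alpha_j)z_{j_0-1}+\alpha_jw_{j_0},\qquad\alpha_j=\min(1,v_{j_0}+\dots+v_j).
\]

\noindent\textbf{ALLOCATE.} In a slot $k$ of epoch $j$, use the allocation that $z_j$ assigns to $c_k$.

\noindent\textbf{ADAPT.} For a segment with $t_{i,s}$ in epoch $j$, let $\tilde q_{i,s}$ be the quality that $z_j$ assigns to $f_{i,s}$. \emph{Override} it with $q_{i,s}=0$ if $\tau_{i,s}>t_{i,s}$, or if using it would violate
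\begin{equation}\label{cost}
\sum_{s'\le s}l_{i,s'}f_{i,s'}(q_{i,s'})\le P_i\sum_{s'\le s}l_{i,s'} .
\end{equation}
Otherwise take $q_{i,s}=\tilde q_{i,s}$.
\smallskip\hrule\medskip

Each party holds only its own histogram and its own part of the tables. The controller never sees a tradeoff function, and the clients never see a channel state.

A \emph{loss profile} is any function $\gamma:\{2,3,\dots\}\to(0,\infty]$ that is finite somewhere. The value $\infty$ marks a horizon that does not matter. Define
\[
G(t)=\inf_{T\ge t}T\gamma(T),\qquad I(n,T)=\int_n^T\sqrt{G(t)}\;t^{-3/2}\,dt,
\]
and, with $1/0=\infty$ and the supremum taken over integers,
\begin{equation}\label{K}
\K(\gamma,\delta)=\sup_{1\le n\le T/2}\ \min\Big\{\frac{\delta(n)}{\gamma(T)},\ \frac1{I(n,T)^2}\Big\}.
\end{equation}
Here $I(n,T)$ measures how far the mean quality can move between times $n$ and $T$ without breaking the profile. Thus $\K\le1$ requires, for each pair, that either the data at time $n$ are accurate enough for horizon $T$ or there is room to correct the decision in between. Note that $\K(\lambda\gamma,\delta)=\K(\gamma,\delta)/\lambda$.

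Put $G_j=G(2^j)$ and $G_{-1}=0$. The \emph{speeds of the profile} $\gamma$ are
\begin{equation}\label{speeds}
v_j=\begin{cases}1,&G_j\ge2^{j-15},\\ 64\sqrt{2^{-j}(G_j-G_{j-1})},&\text{otherwise.}\end{cases}
\end{equation}
They lie in $[0,1]$.

\begin{theorem}\label{main}
Suppose that Assumptions C, QRL, U and SF hold.

\noindent(a) \emph{Feasibility.} For all speeds and all input sequences, GLIDE satisfies \eqref{cost} at every segment. It finishes downloading segment $s$ of client $i$ by time $t_{i,s}+d_0$, where $d_0=d+l_{\max}\max_ih_i$.

\noindent(b) \emph{Optimality.} Let $v_j\to0$ and $\sum_jv_j=\infty$, for example $v_j=1/(j+1)$. Then, almost surely, $\Delta(T)\to0$ and $\Delta^{seg}(S)\to0$, and $\phi-\phi^{opt}\to0$ for both kinds of window.

\noindent(c) \emph{Rate.} Let $\delta$ be an ergodic rate and $\gamma$ a profile with $\K=\K(\gamma,\delta)<\infty$. With the speeds of the profile $\K\gamma$,
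\[
\sup_{\mathcal P(\delta)}\E\Delta(T)\le C\,\K\,\gamma(T)\qquad\text{for all }T\ge2 .
\]
The constant $C$ does not depend on $\gamma$ or $\delta$. If $\gamma(T)\to0$, these speeds also satisfy the conditions of (b).

\noindent(d) \emph{Converse.} There is a two-client model in which, for every ergodic rate $\delta$, every profile $\gamma$ and every online algorithm,
\[
\sup_{T\ge2}\ \sup_{\mathcal P(\delta)}\frac{\E\Delta(T)}{\gamma(T)}\ge\frac{\K(\gamma,\delta)}{208^2}.
\]
\end{theorem}

By (a), a client with $\bar\beta_i\le0$ that starts playback at time $d_0$ never stalls. If $\bar\beta_i>0$, its accumulated stall time never exceeds $\bar\beta_i$ times the duration played. Part (b) gives both conclusions of \cite[Theorem 1]{nova}, with one almost sure limit in place of the iterated limit in probability.

We prove (a) now, together with the fact that each plan is ready in time.

\begin{lemma}\label{deadline}
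Part (a) of Theorem \ref{main} holds, and GLIDE is online.
\end{lemma}

\begin{IEEEproof}
Since $f(0)\le P_i$, an override preserves \eqref{cost}. So \eqref{cost} holds by induction.

We next show by induction that $\tau_{i,s}\le t_{i,s}+d$, whatever tables are used. Both times are zero for $s=1$. If $\tau_{i,s}\le t_{i,s}$, then $\tau_{i,s+1}\le t_{i,s}+d$, because no download takes longer than $d$. Otherwise the quality is zero, and by SF the download takes at most $h_il_{i,s}=t_{i,s+1}-t_{i,s}$. This completes the induction. Segment $s$ therefore ends at $\tau_{i,s+1}\le t_{i,s+1}+d\le t_{i,s}+d_0$.

It follows that the inputs on $[0,n_j)$ are known by time $n_j+d$. Hence $w_j$ is ready by time $2n_j+d\le\chi2^j$. The segments before $s$ contain at least $f_{\min}t_{i,s}/h_i$ bits, so $\tau_{i,s}\ge\chi t_{i,s}$. No decision of an epoch $j\ge1$ is therefore made before time $\chi2^j$, and $w_0=z_{-1}$ needs no data.
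\end{IEEEproof}

\section{Evaluating the rate formula}\label{rates}

Let $\Lambda(t)=1$ for $1\le t\le e$, and $\Lambda(t)=\ln t\cdot\Lambda(\ln t)$ for $t>e$. Thus $\Lambda(t)$ is the product of those iterated logarithms of $t$ that exceed one.

\begin{corollary}\label{cor}
GLIDE attains each of the following worst-case expected losses over $\mathcal P(\delta)$, up to a constant factor, in every model. In the model of Theorem \ref{main}(d), no online algorithm attains a smaller order.

\noindent(a) If the horizon $T$ is known, the rate is
\[
\max_{1\le n\le T/2}\min\{\delta(n),n/T\}.
\]
For $\delta(t)\asymp t^{-a}$ with $0<a\le1/2$, this has order $T^{-a/(1+a)}$.

\noindent(b) If one algorithm must serve all horizons, the rate as $T\to\infty$ is
\[
\gamma(T)=\begin{cases}
\Lambda(T)^{-2},&\delta(t)\asymp t^{-a},\quad0<a\le1/2,\\
(\ln T\,\ln\ln T)^{-2},&\delta(t)\asymp(\ln t)^{-b},\quad b>2,\\
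(\ln T)^{-b},&\delta(t)\asymp(\ln t)^{-b},\quad0<b\le2 .
\end{cases}
\]
That is, $O(\gamma(T))$ is attained, with a constant that may depend on $\delta$, and $o(\gamma(T))$ is impossible.
\end{corollary}

\begin{IEEEproof}
(a) Take $\gamma(T)=1$ and $\gamma=\infty$ elsewhere. Then $I(n,T)=2(\sqrt{T/n}-1)\asymp\sqrt{T/n}$ for $n\le T/2$. Apply Theorem \ref{main}(c) and (d).

(b) Give $\gamma$ any positive finite values at small horizons. In each case $\gamma(t)$ eventually decreases and $t\gamma(t)$ eventually increases. For $\Lambda$ this follows from $t\Lambda'(t)/\Lambda(t)\le\min(1,2/\ln t)$, which holds almost everywhere by induction on the recursion. So, for large $n$,
\[
I(n,T)\asymp\psi(T)-\psi(n),\qquad\text{where }\psi'(t)=\sqrt{\gamma(t)}/t ,
\]
and $\psi(t)\to\infty$. It suffices to find, for all large $n$, a horizon $T_n\ge2n$ with
\begin{equation}\label{Tn}
\gamma(T_n)\asymp\delta(n),\qquad\psi(T_n)-\psi(n)\asymp1 .
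\end{equation}

Indeed, the first term in \eqref{K} is then bounded for $T\le T_n$, and the second for $T\ge T_n$. The finitely many small $n$ contribute a finite amount because $\psi\to\infty$. Hence $\K(\gamma,\delta)<\infty$. If $\gamma'=o(\gamma)$, both terms for $\gamma'$ tend to infinity along $(n,T_n)$. Then $\K(\gamma',\delta)=\infty$, and Theorem \ref{main}(d) rules out $\gamma'$.

In the first case, define $T_n$ by $\Lambda(T_n)=n^{a/2}$, ignoring rounding. Since $\ln t\le\Lambda(t)\le(\ln t)^2$ for $t\ge e$, we have $n^{a/4}\le\ln T_n\le n^{a/2}$. A change of variable gives $\psi(e^t)=\psi(t)+1$ for $t\ge1$. Therefore
\[
0\le\psi(n)-\psi(\ln T_n)\le\psi(\ln n)-\psi\big(\tfrac a4\ln n\big)\le\frac{\ln(4/a)}{\Lambda(\frac a4\ln n)}\to0 ,
\]
and so $\psi(T_n)-\psi(n)\to1$.

In the second case, let $\ln T_n\ln\ln T_n=(\ln n)^{b/2}$. Here $\psi=\ln\ln\ln$, and $\psi(T_n)-\psi(n)\to\ln(b/2)>0$.

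In the third case, let $\ln T_n=\ln n+(\ln n)^{b/2}$. Then $\ln T_n\le2\ln n$, and \eqref{Tn} follows.
\end{IEEEproof}

\section{Extension to strongly concave fairness functions}\label{ext}

The slow rates above come from models in which very different divisions of the capacity are almost equally good. Strong concavity of the $U_i^E$ excludes this. It holds for the shifted $\alpha$-fair functions with $\alpha>0$ considered in \cite{nova}. The proof below uses Lemma \ref{plans} and Theorem \ref{path} of the next section.

\begin{corollary}\label{curved}
Suppose that every $U_i^E$ is strongly concave and that $\delta(t)\asymp t^{-a}$ with $0<a\le1/2$. Then GLIDE with $v_j\equiv1$ has $\sup_{\mathcal P(\delta)}\E\Delta(T)=O(T^{-a})$. There is a one-client model in which no algorithm that meets the deadlines with a constant startup delay has a smaller order.
\end{corollary}

\begin{IEEEproof}
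Let $z^*$ attain $V(\pi)$, let $z$ be any table, and let $\bar z$ be their midpoint. Since $\err(\bar z)\ge0$ and $\viol$ is convex,
\[
\phi(\bar z)-\tfrac12\phi(z)-\tfrac12\phi(z^*)\le\tfrac12\err(z).
\]
Let $W_i$ be the variance of $q_i(f)-q_i^*(f)$ under $\pi_i$, and put $e_i=m_i-U_i^V(\Var_i)$. We have
\[
\Var_i(\bar z)=\tfrac12\Var_i(z)+\tfrac12\Var_i(z^*)-\tfrac14W_i .
\]
The derivatives of $U_i^E$ and $U_i^V$ are bounded away from zero, and $U_i^E$ is strongly concave. The two displays therefore give $W_i+(e_i(z)-e_i(z^*))^2\le C\err(z)$. Also $|\Var_i(z)-\Var_i(z^*)|\le C\sqrt{W_i}$. Hence
\[
(m_i(z)-m_i(z^*))^2\le C\err(z).
\]
With unit speeds, $z_j=w_j$. Lemma \ref{plans} and Theorem \ref{path} now yield
\[
T\,\E\Delta(T)\le C\sum_{2^j\le T}2^j\delta(2^j)=O(T^{1-a}).
\]

For the lower bound take $f(q)=1+q$, $q_{\max}=l=h=1$, $P=3$ and $r_{\min}=5/4$. Let $T$ be a large multiple of $4$ and $k=\lfloor T\delta(T)/4\rfloor$. The capacity has period $T$ and a uniform random phase. It equals $2$, except for a run of $k$ slots at $3/2$ and, half a period later, a run of $k$ slots at $5/2$. Then $\E D(t)\le\min(4kt/T,2k)\le t\delta(t)$. The offline optimum has $q\equiv1$.

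With probability $1/4$, the low run starts in the first $T/4$ slots. By the time $t$ at which it ends, at most $2t-k/2$ bits have arrived. With an integer startup delay $d'$, the first $t-d'$ segments must be complete by then. So $\sum_{s\le T}(1-q_s)\ge k/2-2d'$, and $\E\Delta(T)$ is at least a constant times $\delta(T)$.
\end{IEEEproof}

\section{Proof of optimality of GLIDE}\label{proof}

We first bound the error of the plans. Next we bound the loss on each sample path by the errors of the tables and the distances they move. We then prove the converse, and finish with parts (b) and (c) of Theorem \ref{main}.

\subsection{Accuracy of the plans}

Put $\eta_j=2^{-j}D(2^{j+1})+2^{-j/2}$. Then $\eta_j\le3$, and $\eta_j\to0$ almost surely. In the class $\mathcal P(\delta)$ we have $\E\eta_j\le3\delta(2^j)$.

\begin{lemma}\label{plans}
On every sample path, $\err(w_j)\le C\eta_j$.
\end{lemma}

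\begin{IEEEproof}
For bounded $j$ this follows from $\err\le C$. We may therefore assume that $n=n_j\ge\max(1,\chi2^{j-2})$. Let $z^\ell$ and $\mathbf y^\ell$ be the table and prices in round $\ell$, and put $g_i^\ell=\sigma_i(z^\ell,p)-h_i\rho_i(z^\ell,p)$.

The table $z^\ell$ maximizes $\phi-\sum_iy_i^\ell(\sigma_i-h_i\rho_i)$ among tables with $\sigma_i\le P_i$ for all $i$. Comparing it with a maximizer for $V(p)$ gives
\[
\phi(z^\ell,p)\ge V(p)+\langle\mathbf y^\ell,\mathbf g^\ell\rangle .
\]
For any $\mathbf y\in[0,Y+1]^N$, the projection step gives
\[
|\mathbf y^{\ell+1}-\mathbf y|^2\le|\mathbf y^\ell-\mathbf y|^2+2n^{-1/2}\langle\mathbf y^\ell-\mathbf y,\mathbf g^\ell\rangle+C/n .
\]
Summing, we get $\sum_\ell\langle\mathbf y^\ell,\mathbf g^\ell\rangle\ge\sum_\ell\langle\mathbf y,\mathbf g^\ell\rangle-C\sqrt n$. By concavity of $\phi$ and convexity of $\sigma_i$,
\[
\phi(w_j,p)\ge V(p)+\sum_iy_i\big(\sigma_i(w_j,p)-h_i\rho_i(w_j,p)\big)-Cn^{-1/2}.
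\]
Maximize over $\mathbf y$ and use $\sigma_i(w_j,p)\le P_i$. This gives $\err(w_j,p)\le Cn^{-1/2}$. Finally, $|p-\pi|\le CD(n)/n$, and $\err$ is Lipschitz in $p$.
\end{IEEEproof}

\begin{lemma}\label{legs}
(a) $|z_j-z_{j-1}|\le Cv_j$.

\noindent(b) Suppose that $v_{j'}+\dots+v_{j''}\ge4$. Then each $z_j$ with $j\ge j''$ is a convex combination, with deterministic coefficients, of plans $w_\ell$ with $j'<\ell\le j$.
\end{lemma}

\begin{IEEEproof}
In epoch $j$, the coefficient of the current destination grows by at most $v_j$. This gives (a).

The speeds in a leg sum to less than $2$, so $[j',j'']$ meets at least three legs. The second of them starts at some $\ell>j'$ and ends before $j''$, with table $w_\ell$. From then on only later plans are mixed in.
\end{IEEEproof}

\subsection{A sample path bound on the loss}

For $T\ge1$ let $J=\lfloor\log_2T\rfloor$, and put
\[
A(T)=\sum_{j=0}^J2^j\big(\err(z_j)+\eta_j\big).
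\]
Note that $A(T)\ge J+1$ and $A(T)\ge D(T)$.

\begin{theorem}\label{path}
For all speeds and on every sample path,
\[
T\Delta(T)\le CA(T)+C\sum_{j=1}^J2^j\sum_i\big(m_i(z_j)-m_i(z_{j-1})\big)^2 .
\]
\end{theorem}

\begin{IEEEproof}
Write $A=A(T)$, and let $z(t)=z_j$ on epoch $j$.

\emph{Step 1: averaging.} The table is constant on each epoch. Hence, for any function $H$ with $|H|\le C$, any input $i$ and any $t\le T$,
\begin{equation}\label{avg}
\Big|\int_0^t\Big(H(z(u),X_i(u))-\sum_x\pi_i(x)H(z(u),x)\Big)du\Big|\le C\sum_{j\le J}D(2^{j+1})\le CA .
\end{equation}
This inequality is deterministic, so $H$ may depend on the sample path.

Let $\tilde q_i(t)$ and $\tilde b_i(t)$ be the quality and bitrate before overrides. They are given by $z(t)$, except on segments that straddle an epoch boundary. Such segments occupy time at most $C(J+1)\le CA$. Apply \eqref{avg} to client $i$ and to the channel, and use $\viol(z_j)\le\err(z_j)$. For all $t\le T$ we obtain
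\begin{equation}\label{bits}
\int_0^t\tilde b_i\le B_i(t)+CA,\qquad\text{where }B_i(t)=\min\Big(P_it,\ h_i\int_0^tr_i\Big).
\end{equation}
Since $b_i\le\tilde b_i$, the constraint violation in $\Delta(T)$ is at most $CA/T$.

\emph{Step 2: overrides.} Let $s$ be the last overridden segment of client $i$ with $t=t_{i,s}<T$, if there is one. If the reason was $\tau_{i,s}>t$, then, since downloads are back to back,
\[
\int_0^tb_i=h_i\int_0^{\tau_{i,s}}r_i\ge h_i\int_0^tr_i .
\]
If the reason was \eqref{cost}, then $\int_0^tb_i\ge P_it-C$. In either case $\int_0^tb_i\ge B_i(t)-C$, so \eqref{bits} gives $\int_0^t(\tilde b_i-b_i)\le CA$. Segment $s$ adds at most $C$, and later segments add nothing. By \eqref{slope},
\begin{equation}\label{over}
\int_0^T|q_i-\tilde q_i|\le\varsigma^{-1}\int_0^T(\tilde b_i-b_i)\le CA .
\end{equation}

\emph{Step 3: QoE.} Let $\omega_j\le2^{j+1}/T$ be the fraction of $[0,T]$ that lies in epoch $j$. Put
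\[
M_i=\sum_{j\le J}\omega_j\big(m_i(z_j)-m_i(z_J)\big)^2 .
\]
The variance is at most the mean square deviation from $m_i(z_J)$. So \eqref{avg} and \eqref{over} give
\[
m_i^T\ge\sum_j\omega_jm_i(z_j)-\frac{CA}T,\qquad
\Var_i^T\le\sum_j\omega_j\Var_i(z_j)+M_i+\frac{CA}T .
\]
Each $\Phi_i$ is monotone, Lipschitz and concave. Therefore
\[
\phi_T\ge\sum_j\omega_j\phi(z_j)-C\sum_iM_i-\frac{CA}T\ge V(\pi)-C\sum_iM_i-\frac{CA}T .
\]
By Lemma \ref{penalty}, $\phi_T^{opt}\le V(\pi)+CD(T)/T$.

It remains to bound $M_i$. Put $x_\ell=m_i(z_\ell)-m_i(z_{\ell-1})$. The Cauchy--Schwarz inequality gives
\[
\sum_{j\le J}2^j\Big(\sum_{j<\ell\le J}x_\ell\Big)^2\le3\sum_{j\le J}2^j\sum_{j<\ell\le J}2^{(\ell-j)/2}x_\ell^2\le9\sum_{\ell=1}^J2^\ell x_\ell^2 .
\]
Hence $TM_i\le18\sum_\ell2^\ell x_\ell^2$, which completes the proof.
\end{IEEEproof}

\subsection{A two-client model and the converse}

Take $N=2$, $q_{\max}=1$, unit segment durations, $h_i=1$, $P_i=3$, $U_i^E(e)=e$ and $U_i^V(v)=v$. The channel is constant, with $r_1+r_2\le3$ and $r_{i,\min}=6/5$. Client 2 always has the tradeoff $f^0(q)=1+q$. Client 1 has either $f^0$ or one of
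\[
f^\pm(q)=1+q+\tfrac14(q-\theta_\pm)^2,\qquad\theta_-=\tfrac14,\quad\theta_+=\tfrac34 .
\]
All the assumptions hold, since $f^\pm(0)\le73/64<6/5$.

\begin{lemma}\label{converse}
Part (d) of Theorem \ref{main} holds in this model.
\end{lemma}

\begin{IEEEproof}
Let $\lambda$ be the left side of (d), and assume that it is finite. Fix $n$ and $T$ with $1\le n\le T/2$ and $\gamma(T)<\infty$.

\emph{Step 1: two input laws.} Let $k=\lceil n\delta(n)/2\rceil$. Since $1\le n\delta(n)\le n$, we have $k\le n\delta(n)$ and $k\le(n+1)/2$. Under the law $\mathbb P_\pm$, the tradeoffs of client 1 have period $2n$ and a uniform random phase. Each period has a run of $k$ \emph{marked} segments with tradeoff $f^\pm$, and all others have $f^0$. These processes are stationary and ergodic.

For $t\le n$, bounding $D(t)$ by the marked time plus its mean gives $\E D(t)\le kt/n\le t\delta(t)$. For $t\ge n$, periodicity gives $D(t)\le k\le t\delta(t)$. So both laws belong to $\mathcal P(\delta)$.

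\emph{Step 2: what the loss controls.} Fix a sign and write $\theta=\theta_\pm$. At any horizon $T'$, the decisions $q_1\equiv\theta$, $q_2\equiv1-\theta$ and $\mathbf r\equiv(1+\theta,2-\theta)$ are feasible and have value $1$. Define
\[
W^{T'}=\frac1{4T'}\sum_{s\le T'\text{ marked}}(q_{1,s}-\theta)^2 .
\]
The algorithm's optimality gap is at least $1-m_1^{T'}-m_2^{T'}+\Var_1^{T'}$. Its constraint violation is at least
\[
\sigma_1^{T'}+\sigma_2^{T'}-3=m_1^{T'}+m_2^{T'}+W^{T'}-1 .
\]
Adding the two gives
\begin{equation}\label{key}
\Delta(T')\ge\Var_1^{T'}+W^{T'} .
\end{equation}

At least a fraction $k/(4n)\ge\delta(n)/8$ of the first $T$ segments are marked. Sum the inequality $(m_1^T-\theta)^2\le2(q_{1,s}-m_1^T)^2+2(q_{1,s}-\theta)^2$ over them, and use \eqref{key}. This gives $\delta(n)(m_1^T-\theta)^2\le64\Delta(T)$. Hence
\begin{equation}\label{end}
\E|m_1^T-\theta|\le8\sqrt{\lambda\gamma(T)/\delta(n)} .
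\end{equation}

\emph{Step 3: the mean moves slowly.} The quantity $t\Var_1^t=\min_\mu\int_0^t(q_1-\mu)^2$ is nondecreasing in $t$. By \eqref{key}, $\E[t\Var_1^t]\le\lambda G(t)$ for $t\le T$. For $t/2\le t'\le t$ we have $t'(m_1^{t'}-m_1^t)^2\le t\Var_1^t$. Therefore
\[
\E|m_1^{t'}-m_1^t|\le\sqrt{2\lambda G(t)/t}.
\]
Apply this with $t'=\max(n,t/2)$ at $t=T,T/2,T/4,\dots$, as long as $t>n$. At $t=T$, use $G(T)/T\le\gamma(T)$. At the other points, monotonicity of $G$ gives $\sqrt{G(t)/t}\le2I(t,2t)$. Thus
\[
\E|m_1^n-m_1^T|\le\sqrt{2\lambda}\,\big(\sqrt{\gamma(T)}+2I(n,T)\big).
\]
Put $R=\max\{\sqrt{\gamma(T)/\delta(n)},\,I(n,T)\}$. Together with \eqref{end} and $\delta(n)\le1$, this shows that under either law
\[
\E_\pm|m_1^n-\theta_\pm|\le13\sqrt\lambda\,R .
\]

\emph{Step 4: coupling.} Run the algorithm under both laws with the same phase and the same internal randomness. With probability $(n-k+1)/(2n)\ge1/4$, none of the first $n$ segments is marked. On that event both runs have the same $m_1^n$, so the two distances $|m_1^n-\theta_\pm|$ add up to at least $1/2$. Hence $1/8\le26\sqrt\lambda\,R$, that is, $\lambda\ge(208R)^{-2}$. Taking the supremum over $n$ and $T$ proves the lemma.
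\end{IEEEproof}

\subsection{Choice of speeds and proof of Theorem \ref{main}}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{main}}]
Parts (a) and (d) are Lemmas \ref{deadline} and \ref{converse}.

\emph{Part (b).} Fix a sample path with $D(t)=o(t)$. Then $\eta_j\to0$, and $\err(w_j)\to0$ by Lemma \ref{plans}. Since $\sum v_j=\infty$, Lemma \ref{legs}(b) and convexity give $\err(z_j)\to0$. Hence $A(T)=o(T)$. Since $v_j\to0$, Lemma \ref{legs}(a) and Theorem \ref{path} give $\Delta(T)\to0$.

Now consider the windows of OPT$(S)$, and let $J=\lfloor\log_2S\rfloor$. Their lengths are within constant factors of $S$. For each fixed integer $\ell$, we have $|z_{J+\ell}-z_J|\to0$. The average of $|z(t)-z_J|$ over each window therefore tends to zero. By \eqref{avg} and \eqref{over}, each of $m_i$, $\Var_i$, $\sigma_i$ and $\rho_i$, computed on its own window, differs by $o(1)$ from its value at $(z_J,\pi)$.

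Also $\err(z_J)\to0$, and the offline value $V(\hat p)$ tends to $V(\pi)$. So $\Delta^{seg}(S)\to0$. Lemma \ref{penalty}(b) gives $\phi-\phi^{opt}\to0$ in both cases.

\emph{Part (c).} Replacing $\gamma$ by $\K\gamma$, we may assume that $\K=1$. Fix $T$ and put $g=\gamma(T)$. Since $\Delta\le C$, we may also assume that $g<1/64$. For $t\le T$,
\begin{equation}\label{tail}
G(t)\le Tg,\qquad I(t,T)\le2\sqrt{Tg/t}.
\end{equation}

\emph{Step 1: the cost of moving.} Consider the epochs with $2^j\le T$. Those in the first case of \eqref{speeds} have $2^j\le2^{15}Tg$. Those in the second case have $2^jv_j^2=2^{12}(G_j-G_{j-1})$. Hence
\begin{equation}\label{move}
\sum_{2^j\le T}2^jv_j^2\le(2^{16}+2^{12})\,Tg .
\end{equation}

\emph{Step 2: when the data become accurate enough.} Let $n\le T/2$ be the largest integer with $\delta(n)>g$. It exists because $\delta(1)=1$. Since $\K=1$, we have $I(n,T)\ge1$, and \eqref{tail} gives $n\le4Tg$. In particular $n+1\le T/2$, so $\delta(n+1)\le g$. As $t\delta(t)$ is nondecreasing,
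\[
\delta(n)\le2g .
\]
Put $T_1=16Tg$, which lies in $[4n,T/4]$. By \eqref{tail}, $I(T_1,T)\le1/2$. Hence $I(n,T_1)\ge1/2$.

\emph{Step 3: earlier plans are forgotten by time $O(Tg)$.} Let $j_1=\lceil\log_2n\rceil$ and $j_2=\lceil\log_2T_1\rceil$. We claim that
\begin{equation}\label{forget}
v_{j_1}+\dots+v_{j_2+3}\ge4 .
\end{equation}
For $j\le j_2$ put $x_j=\sqrt{2^{-j}G_j}$ and $u_j=\sqrt{2^{-j}(G_j-G_{j-1})}$. These are finite by \eqref{tail}. We have $I(2^{j-1},2^j)\le x_j$ and $x_j\le x_{j-1}/\sqrt2+u_j$. Therefore
\[
\frac12\le\sum_{j=j_1}^{j_2}x_j\le4\Big(x_{j_1}+\sum_{j=j_1+1}^{j_2}u_j\Big).
\]

Suppose first that $x_j\ge1/64$ for some $j\in[j_1,j_2]$. Then $G_{j+\ell}\ge2^{j-12}\ge2^{j+\ell-15}$ for $0\le\ell\le3$. So four consecutive speeds equal $1$, and \eqref{forget} holds.

Otherwise, the sum of the $u_j$ above is at least $1/8-1/64>1/16$. Also $u_j\le x_j<1/64$, so $v_j\ge64u_j$ in either case of \eqref{speeds}. Again \eqref{forget} holds.

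\emph{Step 4: conclusion.} For $j\ge j_2+3$, Lemmas \ref{plans} and \ref{legs}(b) give
\[
\E[\err(z_j)+\eta_j]\le C\delta(2^{j_1})\le C\delta(n)\le Cg .
\]
The earlier epochs contribute at most $C2^{j_2+3}\le CTg$ to $A(T)$. Hence $\E A(T)\le CTg$. Theorem \ref{path}, Lemma \ref{legs}(a) and \eqref{move} now give $\E\Delta(T)\le Cg$.

Finally, suppose that $\gamma(T)\to0$. Then $2^{-j}G_j\to0$, so $v_j\to0$. Moreover $n^{-1/2}\le\delta(n)\le2\gamma(T)$, so $j_1\to\infty$ as $T\to\infty$. By \eqref{forget}, $\sum_jv_j=\infty$.
\end{IEEEproof}

\section{Conclusions}\label{concl}

In the model of \cite{nova}, constraints that hold at every segment are compatible with almost sure optimality at an unknown horizon. The worst-case convergence rates over the classes $\mathcal P(\delta)$ are described, up to constants, by the single quantity \eqref{K}. We leave open whether these rates can be attained with memory independent of the number of states. It would also be useful to know how they change when clients can read the tradeoffs of segments far ahead, since the converse relies on their being revealed online.

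\end{document}
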